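# Tight Size Bounds for Logical Classifiers Equivalent to GNNs over Bounded Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs with at most $N$ nodes, every relational graph neural network with global readout (R²-GNN) is equivalent to a formula of $\mathcal{FOC}_2$, two-variable logic with counting quantifiers. Chen and Wang bounded the size of this formula by a tower of exponentials whose height grows with the number $L$ of layers. We determine how far that bound can be improved. For arbitrary networks, the tower collapses to $2^{\Theta(N^2)}$. Our main result concerns fixed networks: an explicit $L$-layer network with two features per node requires formulas of size $\Omega(N^L)$. This holds for any quantifier depth and any counting thresholds, and even for formulas that only approximate the network. The exponent is optimal. Size $O(N^L)$ suffices for every integer truncated-ReLU network, and $N^L\,\mathrm{polylog}\,N$ for every rational ReLU network with sum aggregation. Finally, the graph transformation of Chen and Wang, which adds no expressive power to $\mathcal{FOC}_2$, reduces the size on our hard graphs to $O(N)$.

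## 1 Introduction

A Graph Neural Network (GNN) classifies a node by repeatedly combining its features with those of its neighbours. One way to understand such a classifier is to find a logical formula that agrees with it, and the standard logic for this purpose is $\mathcal{FOC}_2$. Barceló et al. [3] showed that GNNs with readout capture every $\mathcal{FOC}_2$ classifier on undirected single-relational graphs. The converse fails, because a GNN can compare two unbounded counts.

Chen and Wang [7] proved the converse for their multi-relational architecture R²-GNN on graphs with at most $N$ nodes. Their Theorem 6 gives a formula of quantifier depth at most $L$ and size at most $2^{2f(L)}$, where
$$f(L)=2^{2^{2(N+1)f(L-1)}}.$$
They regard this bound as loose and give no lower bound. They also introduce a graph transformation $F$, which makes R²-GNN more expressive but does not make $\mathcal{FOC}_2$ more expressive.

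Three questions arise. (1) What is the true worst-case size? (2) For one fixed network of an ordinary kind, how fast must its formula grow with $N$? (3) Can $F$ make formulas shorter? We answer them as follows.

- **Arbitrary networks.** The worst-case size is singly exponential, and four layers attain it. For undirected graphs we find the leading constant in the exponent.
- **Fixed networks.** Each layer can force a further factor of $N$, and for the standard sum-aggregation models this is essentially the most it can force. This is our main result.
- **Transformed graphs.** On the graphs that force size $N^L$, a formula of size $O(N)$ exists after applying $F$.

The table gives the worst-case size for each kind of $L$-layer network over a fixed set of predicates. Here $I$ is the number of bits that describe an undirected graph on $N$ nodes.

| Network | Lower bound | Upper bound |
|---|---|---|
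| Arbitrary R²-GNN, $L\ge4$, undirected graphs | $2^{I-O(N\log N)}$ | $2^{I+O(N\log N)}$ |
| Fixed 0/1-GNN | $\Omega(N^L)$ | $O(N^L)$ |
| Fixed ReLU-GNN | $\Omega(N^L)$ | $N^L(\log N)^{O(1)}$ |
| 0/1-GNN of bounded weight, no readout, degree $\le\Delta$, any $L$ | $(\varepsilon\Delta)^L$ | $(C\Delta)^L$ |

## 2 Preliminaries

### 2.1 Multi-relational Graphs

A graph has a finite nonempty node set $V$ and interprets a set $P_1$ of unary predicates and a set $P_2$ of relations. Put $m_1=|P_1|$ and $m_2=|P_2|\ge1$. As in [7], a directed relation comes with its inverse. Equality is always available and is not counted in $P_2$. We write $\mathcal N_r(v)=\{u: r(v,u)\}$.

Over given predicates, we use three graph classes:

- $\mathcal G_N$ contains all graphs with at most $N$ nodes. Its subclasses are called *bounded*.
- $\mathcal U_N$ contains the undirected loop-free graphs in $\mathcal G_N$.
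- $\mathcal D_\Delta$ contains all graphs with $|\mathcal N_r(v)|\le\Delta$ for every $r$ and $v$.

### 2.2 Graph Neural Networks

**R²-GNN.** The initial feature $\mathbf x_v^{(0)}$ is the Boolean vector of the unary predicates of $v$, or the constant $1$ if $P_1$ is empty. Layer $i$ computes
$$\mathbf x_v^{(i)}=C^{(i)}\Big(\mathbf x_v^{(i-1)},\ \big(A_r^{(i)}(\{\!\{\mathbf x_u^{(i-1)}:u\in\mathcal N_r(v)\}\!\})\big)_{r\in P_2},\ R^{(i)}(\{\!\{\mathbf x_u^{(i-1)}:u\in V\}\!\})\Big).$$
The combination, aggregation and readout functions are arbitrary. So is the function that accepts or rejects $v$ on the basis of $\mathbf x_v^{(L)}$.

**0/1-GNN.** This is the model that [3, 7] use to capture formulas. Each layer has the form
$$\mathbf x_v\ \leftarrow\ \sigma\Big(C\mathbf x_v+\sum_{r\in P_2}A_r\sum_{u\in\mathcal N_r(v)}\mathbf x_u+R\sum_{u\in V}\mathbf x_u+\mathbf b\Big),\qquad \sigma(z)=\max(0,\min(z,1)),$$
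with integer matrices and an integer bias. All features are then Boolean, and one of them is the output. The *weight* of the network is the largest sum of absolute values in a row of $[C\mid (A_r)_r\mid R]$, over all layers.

**ReLU-GNN.** Aggregation and readout are sums. Each combination function is a feed-forward ReLU network with rational parameters. A node is classified by comparing a rational linear form of its last feature vector with a rational constant.

### 2.3 Logic $\mathcal{FOC}_2$ Formulas and Their Size

Formulas use only the variables $x$ and $y$. They are built from unary atoms, binary atoms and equalities by $\neg,\wedge,\vee$ and the quantifiers $\exists^{\ge t}$. We call $t$ the *threshold*, and use $\exists^{=t}$ as an abbreviation. A formula with no free variable other than $x$ is a node classifier.

Following [7], the *size* of a formula is the number of nodes of its parse tree. A quantifier counts as one node whatever its threshold. For a classifier $\mathcal C$, let $\mathrm{size}(\mathcal C,\mathcal G)$ be the least size of a formula that agrees with $\mathcal C$ at all nodes of all graphs in $\mathcal G$.

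## 3 Related Work

GNNs are linked to counting logic through colour refinement [6, 15, 21], whose multi-relational version is studied in [4]. Translations of GNNs into logics with counting quantifiers are known for bounded graph size [7, 18], bounded degree (see the survey [14]) and bounded aggregation [8]. Without such bounds, one uses logics with arithmetic [5, 11]. The usual way to remove a comparison of counts is a disjunction over their possible values [14]. Our main theorem shows that, in the worst case, this cost must be paid again in every layer.

Formula-size lower bounds are known for first-order logic [12] and for temporal and modal logics [1, 9]. For counting logic, Fournier and Turán [10] show that a three-variable formula with thresholds at most $t$ needs size $\sqrt n/t$ to separate a linear order of length $n$ from a longer one. That bound is trivial once $t\ge\sqrt n$, whereas we must allow thresholds as large as the graph. Uezato and Nakamura [19] prove exponential bounds for two-variable logic without counting, by showing that each quantifier can serve only one of many test structures. Our argument has a similar outline, but it charges each test graph to a chain of quantifiers, which is why the costs of the layers multiply. We know of no earlier lower bound for a fixed GNN that is superlinear in $N$.

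Several ingredients are standard. Graphs in which a distinction advances one level per round are familiar from depth lower bounds [13]. Theorems 1 and 2 combine characteristic formulas [6], counting in the style of Riordan and Shannon [16], and a theorem on random graphs [2]. Theorem 7 simulates a network bit by bit, as Grohe [11] does for a richer logic.

## 4 Size of $\mathcal{FOC}_2$ Classifiers for Arbitrary R²-GNN

**Theorem 1.** *Let $\mathcal G\subseteq\mathcal G_N$ contain $g\ge1$ graphs up to isomorphism. Every $L$-layer R²-GNN agrees on $\mathcal G$ with a formula of quantifier depth at most $L$ and size at most*
$$g\,(m_1+1)\,(Cm_2N)^{\min(L,2N)+1},$$
*where $C$ is an absolute constant. In particular, size $2^{O(m_1N+m_2N^2)}$ suffices for every $L$.*

The tower in [7] comes from listing all formulas of a given depth. It is enough to list the colours that nodes actually receive in colour refinement. The resulting bound is essentially exact.

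**Theorem 2.** *Let $I=m_1N+m_2\binom N2$. For all $L\ge4$ and all sufficiently large $N$, the maximum of $\mathrm{size}(\mathcal C,\mathcal U_N)$ over $L$-layer R²-GNNs $\mathcal C$ is*
$$2^{\,I\pm O(N\log(N+m_1+m_2))}.$$

Both theorems are proved in Appendix B. The hard network in Theorem 2 is found by counting and uses arbitrary functions. We next turn to networks that can be written down.

## 5 Size of $\mathcal{FOC}_2$ Classifiers for Fixed Networks

### 5.1 Hard Networks and Hard Graphs

Take two unary predicates Blue and Red and one relation $E$. Each node has two features $(b_v,r_v)$, which initially indicate Blue and Red. We define three networks, each with $L$ identical layers and no readout.

- The 0/1-GNN $\mathcal T_L$ has weight 3. It computes $z_v=\sum_{u\in\mathcal N_E(v)}(2b_u-r_u)$ and sets $(b_v,r_v)\leftarrow(\sigma(z_v),\sigma(-z_v))$. It accepts if finally $b_v=1$.
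- The linear network $\mathcal W_L$ sets $(b_v,r_v)\leftarrow\sum_{u\in\mathcal N_E(v)}(b_u,r_u)$ and accepts if finally $2b_v>r_v$. Thus it compares the numbers of walks of length $L$ to blue and to red nodes. Its features are nonnegative, so it is a ReLU-GNN.
- The network $\mathcal M_L$ is $\mathcal W_L$ with the mean in place of the sum, the empty mean being $0$. It is an R-GCN [17].

Fix $L,q\ge1$ and put
$$M=3\cdot7^5q,\qquad K_i=\{\,7^5z+7^{1+(i\bmod4)}:\ z\in\mathbb Z,\ q\le z<2q\,\}\quad(1\le i\le L).$$
Each $K_i$ has $q$ elements, all smaller than $2\cdot7^5q<M$. Any two of them differ by less than $M/3$.

**Definition 3.** For $\mathbf k\in K_1\times\dots\times K_L$, the graph $G_{\mathbf k}$ has nodes $(i,s,a)$ with $0\le i\le L$, $s\in\{0,1,2\}$ and $a\in\mathbb Z_M$. For $i\ge1$, there are $E$-edges from $(i,s,a)$

- to $(i-1,s,a)$, and
- to $(i-1,s',a+d)$ for all $s'\in\{0,1,2\}$ and $1\le d\le k_i$.

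The nodes with first coordinate $i$ form *level* $i$. The level has two *sides*: $B_i$, where $s=0$, and $R_i$, where $s\in\{1,2\}$. Blue holds exactly on $B_0$, and Red exactly on $R_0$.

A node of level $i$ has the following numbers of neighbours, where the adjacent levels exist.

| | in $B_{i-1}$ | in $R_{i-1}$ | in $B_{i+1}$ | in $R_{i+1}$ |
|---|---|---|---|---|
| node of $B_i$ | $k_i+1$ | $2k_i$ | $k_{i+1}+1$ | $2k_{i+1}$ |
| node of $R_i$ | $k_i$ | $2k_i+1$ | $k_{i+1}$ | $2k_{i+1}+1$ |

**Proposition 4.** *In every $G_{\mathbf k}$, each of $\mathcal T_L,\mathcal W_L,\mathcal M_L$ accepts all of $B_L$ and rejects all of $R_L$. This remains true if the edges are made undirected.*

*Proof.* After $i$ layers, all levels above $i$ have zero features. So in layer $i$, level $i$ receives nonzero messages only from level $i-1$, even in the undirected case. We have $2(k_i+1)-2k_i=2$ and $2k_i-(2k_i+1)=-1$. By induction, after layer $i$ of $\mathcal T_L$ the features are $(1,0)$ on $B_i$ and $(0,1)$ on $R_i$. Likewise, in $\mathcal W_L$ the value $2b_v-r_v$ is $2$ on $B_i$ and $-1$ on $R_i$. In $\mathcal M_L$ both values are multiplied by the same positive number. ∎

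### 5.2 The Lower Bound

A formula *splits level $i$* if it is true on one of $B_i,R_i$ and false on the other. For a single $\mathbf k$, a formula with $L$ nested quantifiers and one occurrence of Blue splits level $L$. Our main theorem says that no occurrence can be reused for a second graph.

**Theorem 5.** *An $\mathcal{FOC}_2$ classifier with $s$ occurrences of unary atoms splits level $L$ in at most $s$ of the $q^L$ graphs $G_{\mathbf k}$. The same holds for their undirected versions.*

The proof is in Appendix C, and its idea is as follows. When a quantifier carries a distinction into level $i$, the counts it sees from both sides are close to a number of the form $ak_i+bk_{i+1}$ modulo $M$. Its threshold must be close to that number too. If the formula splits level $L$, then some unary atom lies under a chain of quantifiers that carries the distinction from level $0$ to level $L$. The thresholds of this chain determine $\mathbf k$. The chain may be long and may move in both directions, and the low digits of the $k_i$ let us keep track of it.

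The ratio $2:1$ between the sides matters. If the sides were symmetric, one quantifier could count neighbours in $B_{i-1}$ together with non-neighbours in $R_{i-1}$, and $k_i$ would cancel.

**Corollary 5.1.** *There is an absolute constant $\varepsilon>0$ such that, for all $N,L,\Delta\ge1$ and $\mathcal C\in\{\mathcal T_L,\mathcal W_L,\mathcal M_L\}$,*
$$\mathrm{size}(\mathcal C,\mathcal G_N)\ \ge\ \mathrm{size}(\mathcal C,\mathcal U_N)\ \ge\ (\varepsilon N/L)^L,\qquad \mathrm{size}(\mathcal C,\mathcal D_\Delta)\ \ge\ (\varepsilon\Delta)^L .$$

*Proof.* The graph $G_{\mathbf k}$ has $3M(L+1)\le18\cdot7^5qL$ nodes and degree at most $12\cdot7^5q$. Put $\varepsilon=1/(36\cdot7^5)$. Take $q=\lfloor N/(18\cdot7^5L)\rfloor$ or $q=\lfloor\Delta/(12\cdot7^5)\rfloor$, respectively. If $q=0$, the claimed bound is less than $1$. Otherwise apply Proposition 4 and Theorem 5. ∎

**Corollary 5.2.** *Choose $\mathbf k$ uniformly, choose a side of level $L$ by a fair coin, and take a node of that side. A formula of size $s$ agrees there with any one of the three networks with probability at most $\frac12+\frac{s}{2q^L}$.*

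Indeed, every formula is constant on each side (Appendix C). So it is right with probability exactly $1/2$ whenever it does not split level $L$. Hence even 51% accuracy on this distribution requires size $\Omega(N^L)$ for fixed $L$.

### 5.3 Matching Upper Bounds

Listing all values of $w$ counts costs a factor of about $N^w$ per layer, so wider networks might be expected to have larger exponents. They do not.

**Theorem 6.** *For every $A$ there is a constant $C$ such that every $L$-layer 0/1-GNN of weight at most $A$ agrees on $\mathcal G_N$ with a formula of quantifier depth at most $L$ and size at most $(CN)^L$. If the network has no readout, size $(C\Delta)^L$ suffices on $\mathcal D_\Delta$, for $\Delta\ge1$.*

**Theorem 7.** *Every fixed $L$-layer ReLU-GNN agrees on $\mathcal G_N$ with a formula of quantifier depth at most $L$ and size $N^L(\log N)^{O(1)}$.*

Both proofs, in Appendix D, compute with the digits of the counts. Theorem 6 avoids logarithmic factors because the low digits, which are expensive to define, are used only a few times. Together with Corollary 5.1, it gives exact orders of growth.

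**Corollary 7.1.** *For fixed $L$, $\mathrm{size}(\mathcal T_L,\mathcal G_N)=\Theta(N^L)$. For fixed $\delta>0$, large $N$ and $L\le N^{1-\delta}$, this size is $N^{\Theta(L)}$. Moreover, $\mathrm{size}(\mathcal T_L,\mathcal D_\Delta)^{1/L}=\Theta(\Delta)$ uniformly in $L$.*

## 6 Short $\mathcal{FOC}_2$ Classifiers over Transformed Graphs

We recall the transformation $F$ of [7]. It keeps the original nodes with their unary predicates and marks them as *primal*. For each adjacent pair $u,v$ it adds two nodes $uv$ and $vu$, linked by a relation $\mathit{aux2}$, together with the facts $\mathit{aux1}(uv,u)$ and $\mathit{aux1}(vu,v)$. Each fact $r(u,v)$ is replaced by $r(uv,vu)$. A classifier in $\mathcal{FOC}_2\circ F$ evaluates a formula at the primal nodes of $F(G)$.

Chen and Wang observe that $\mathcal{FOC}_2\circ F\subseteq\mathcal{FOC}_2$. We show that this inclusion has no efficient version.

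**Theorem 8.** *There is an $\mathcal{FOC}_2\circ F$ classifier of size $O(qL)$ that accepts $B_L$ and rejects $R_L$ in all $q^L$ graphs $G_{\mathbf k}$.*

The added nodes let a primal node count many copies of its own truth value. It can therefore pass unchanged through a quantifier whose threshold is meant for another graph. The $q$ possible thresholds of a level can then be tried one after another on a single copy of the subformula. Appendix E gives the construction. Combining Theorems 5 and 8, with $q=\Theta(N)$ or with $q=2$, gives the following.

**Corollary 8.1.** *For fixed $L$, some $\mathcal{FOC}_2\circ F$ classifiers of size $O(N)$ require $\mathcal{FOC}_2$ size $\Omega(N^L)$ on $\mathcal G_N$. For every $s$, some $\mathcal{FOC}_2\circ F$ classifier of size $O(s)$ requires $\mathcal{FOC}_2$ size at least $2^s$, already on graphs with $O(s)$ nodes.*

## 7 Conclusion

The tower bound for translating an R²-GNN into $\mathcal{FOC}_2$ can be improved to $2^{\Theta(N^2)}$ and no further. For fixed 0/1-GNNs and ReLU-GNNs, the worst-case size is polynomial in $N$, with exponent equal to the number of layers.

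These lower bounds concern parse trees, the measure used in [7]. If subformulas may be shared, the construction of Theorem 6 has size only $O(N)$ per neuron. We have not optimized $\varepsilon$. Two questions remain open: the gap between $(\varepsilon N/L)^L$ and $(CN)^L$ for large $L$, and the exact exponent for mean aggregation, where we prove only the lower bound.

## References

[1] M. Adler, N. Immerman. An $n!$ lower bound on formula size. *ACM TOCL*, 2003.

[2] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.

[3] P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

[4] P. Barceló, M. Galkin, C. Morris, M. Romero Orth. Weisfeiler and Leman go relational. *LoG*, 2022.

[5] M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. *ICALP*, 2024.

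[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[7] Y. Chen, D. Wang. Calibrate and boost logical expressiveness of GNN over multi-relational and temporal graphs. *NeurIPS*, 2023. arXiv:2311.01647.

[8] B. Cuenca Grau, E. Feng, P. A. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. arXiv:2505.08021.

[9] H. van Ditmarsch, J. Fan, W. van der Hoek, P. Iliev. Some exponential lower bounds on formula-size in modal logic. *AiML*, 2014.

[10] G. Fournier, G. Turán. A game for counting logic formula size and an application to linear orders. arXiv:2505.16185.

[11] M. Grohe. The descriptive complexity of graph neural networks. *LICS*, 2023.

[12] M. Grohe, N. Schweikardt. The succinctness of first-order logic on linear orders. *LMCS*, 2005.

[13] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. *LICS*, 2015.

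[14] A. Kuusisto, C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.

[15] C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.

[16] J. Riordan, C. E. Shannon. The number of two-terminal series-parallel networks. *J. Math. and Physics*, 1942.

[17] M. Schlichtkrull et al. Modeling relational data with graph convolutional networks. *ESWC*, 2018.

[18] M. Schönherr, C. Lutz. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145.

[19] Y. Uezato, Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778.

[20] I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.

[21] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

# Appendix

## A Preliminaries for Proofs

Let $\chi_0(G,v)$ be the set of unary predicates true at $v$. Let $\chi_{t+1}(G,v)$ consist of $\chi_t(G,v)$, the multiset of $\chi_t$-values on $\mathcal N_r(v)$ for each $r$, and the multiset of $\chi_t$-values on $V$. We call $\chi_t(G,v)$ a *$t$-colour*.

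**Lemma 9.**

1. *The classifiers computed by $t$-layer R²-GNNs are exactly those that depend only on $\chi_t$.*
2. *If $G,H\in\mathcal G_N$ and $\chi_{2N}(G,v)=\chi_{2N}(H,u)$, then $\chi_t(G,v)=\chi_t(H,u)$ for all $t$.*
3. *Every $t$-colour $\lambda$ occurring in $\mathcal G_N$ is defined by a formula $\gamma_\lambda(x)$ of quantifier depth at most $t$ and size at most $(3m_1+1)(C'm_2N)^t$, where $C'$ is an absolute constant.*

*Proof.* (1) By induction, $\chi_t$ determines the feature vector after $t$ layers. Conversely, there are countably many colours and finite multisets of colours. Fix injective integer codes for them, and let the aggregation, readout and combination functions output these codes. This network computes the code of $\chi_t$.

(2) Let $\Pi_t$ be the partition of $V(G)\sqcup V(H)$ by $t$-colour. Then $\Pi_{t+1}$ refines $\Pi_t$ and is determined by it. A partition has at most $2N$ classes, so the sequence is constant from $t=2N$ on.

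(3) For $t=0$, take the conjunction of $x=x$ and $m_1$ literals. For $\lambda=\chi_{t+1}(G,v)$, take
$$\gamma_{\chi_t(G,v)}(x)\wedge\exists^{=|V(G)|}y\,(y=y)\wedge\bigwedge_\mu\Big(\exists^{=n_\mu}y\,\gamma_\mu(y)\wedge\bigwedge_{r\in P_2}\exists^{=n_{r,\mu}}y\,\big(r(x,y)\wedge\gamma_\mu(y)\big)\Big).$$
Here $\mu$ ranges over the at most $N$ $t$-colours in $G$, and $n_\mu$ and $n_{r,\mu}$ are their multiplicities in $V(G)$ and $\mathcal N_r(v)$. Since the $n_\mu$ sum to $|V(G)|$, the formula excludes all other colours. The size bound grows by a factor $O(m_2N)$. ∎

## B Proof of Theorem 1 and Theorem 2

*Proof of Theorem 1.* Put $\ell=\min(L,2N)$. By Lemma 9(1) and (2), the output of the network on $\mathcal G$ depends only on $\chi_\ell$. At most $gN$ such colours occur in $\mathcal G$. The disjunction of $\gamma_\lambda$ over the accepted ones has the stated depth and size. The last claim follows from $g\le N2^{m_1N+m_2N^2}$. ∎

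*Proof of Theorem 2.* The upper bound is Theorem 1 with $g\le N2^I$.

For the lower bound we use the theorem of Babai, Erdős and Selkow [2] in the following form. With probability $1-o(1)$, no two nodes of a uniformly random undirected graph on $N$ nodes have the same multiset of neighbour degrees. Apply this to the first relation. For large $N$, it shows that $\chi_2$ is injective on at least half of the $2^I$ undirected loop-free graphs with node set $\{1,\dots,N\}$.

For such a graph, the multiset of 3-colours determines the graph up to isomorphism. Indeed, the 2-colours name the nodes, and each 3-colour lists a node's name, its unary predicates and the names of its neighbours in each relation. Every 4-colour contains this multiset. Hence at least $K=2^{I-1}/N!$ different 4-colours occur in $\mathcal U_N$. By Lemma 9(1), networks with $L\ge4$ layers compute at least $2^K$ different classifiers on $\mathcal U_N$.

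On $\mathcal U_N$, thresholds above $N+1$ can be replaced by $N+1$. A formula of size at most $s$, written in prefix notation, is then a word of length at most $s$ over $a=O(N+m_1+m_2)$ symbols. There are at most $(a+1)^s$ such words. So some network requires $s\ge K/\log_2(a+1)$, which is the claimed bound. ∎

## C Proof of Theorem 5

A formula for the undirected graphs becomes one for the directed graphs when each $E(z,z')$ is replaced by $E(z,z')\vee E(z',z)$. This leaves the unary atoms unchanged, so we treat only the directed case. Atoms of the inverse relation are written using $E$.

Translating all third coordinates by a constant is an automorphism of $G_{\mathbf k}$. So is exchanging the values $1$ and $2$ in all second coordinates. Hence every formula with one free variable is constant on each side $B_i$ and $R_i$. Note also that every side has size divisible by $M$.

### C.1 Blocks and Signatures

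A *block* is an occurrence of a subformula that is a unary atom or begins with a quantifier. A block has at most one free variable. Every formula is a Boolean combination of its maximal blocks, binary atoms and equalities.

If a block has a free variable, its *binder* is the nearest proper ancestor in the parse tree that quantifies this variable, when one exists. Start at an occurrence of a unary atom and pass to binders for as long as possible. This gives blocks $\theta_1,\dots,\theta_{d+1}$, where $\theta_{d+1}$ is the atom and $\theta_h$ is the binder of $\theta_{h+1}$.

We call $\theta_1$ the *top* of the occurrence. Its *signature* is the sequence $(t_1,\dots,t_d)$ of the thresholds of $\theta_1,\dots,\theta_d$. The signature depends only on the formula and the occurrence, and not on any graph.

**Definition 10.** Let $i,j\in\{0,\dots,L\}$ with $|i-j|\le1$. The triple $(i,t,j)$ is a *step for $\mathbf k$* if there are $e,c_1,\dots,c_L\in\{-3,\dots,3\}$ such that

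- (S1) $t\equiv e+\sum_p c_pk_p\pmod M$;
- (S2) $c_p=0$ for $p\notin\{i,i+1\}$;
- (S3) if $j\ne i$, then $c_{\max(i,j)}\ne0$.

A sequence $(t_1,\dots,t_d)$ *descends from $i$ for $\mathbf k$* if there are levels $i=i_0,i_1,\dots,i_d=0$ such that each $(i_{h-1},t_h,i_h)$ is a step for $\mathbf k$. The levels need not be monotone.

### C.2 Splitting a Level Forces a Descent

**Lemma 11.** *Suppose that $\exists^{\ge t}y\,\beta$ splits level $i$ of $G_{\mathbf k}$, and that no maximal block of $\beta$ with free variable $x$ splits level $i$. Then some maximal block of $\beta$ with free variable $y$ splits a level $j$ such that $(i,t,j)$ is a step for $\mathbf k$.*

*Proof.* Let $x$ range over level $i$, and view $\beta$ as a Boolean combination of maximal blocks, binary atoms and equalities. The blocks in which $y$ is not free have constant values, by hypothesis. Binary atoms and equalities with a repeated variable are also constant, since there are no loops. Fix all these values.

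For a side $Z$ of any level $j$, give the blocks with free variable $y$ their values on $Z$. Let $\beta^0(Z)\in\{0,1\}$ be the value of the combination when $E(x,y)$, $x=y$ and $E(y,x)$ are all false. For $j=i-1,\,i,\,i+1$, let $\beta^1(Z)$ be its value when only $E(x,y)$, only $x=y$, or only $E(y,x)$ is true, respectively. For these three levels put
$$\delta(Z)=\beta^1(Z)-\beta^0(Z)\in\{-1,0,1\}.$$
Terms that refer to level $-1$ or $L+1$ are taken to be zero.

The number of witnesses $y$ is $\sum_Z\beta^0(Z)|Z|$, plus $\delta(Z)$ for each node of a side $Z$ that equals $x$ or is adjacent to $x$. The first sum is a multiple of $M$ and does not depend on $x$. Define
$$c_i=\delta(B_{i-1})+2\delta(R_{i-1}),\qquad c_{i+1}=\delta(B_{i+1})+2\delta(R_{i+1}),$$
and let all other $c_p$ be zero. Put $n=\sum_Z\beta^0(Z)|Z|+\sum_pc_pk_p$. By the table after Definition 3, the numbers of witnesses for $x\in B_i$ and for $x\in R_i$ are
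$$n_B=n+\sum_{j=i-1}^{i+1}\delta(B_j),\qquad n_R=n+\sum_{j=i-1}^{i+1}\delta(R_j).$$

Since the formula splits level $i$, we have $\min(n_B,n_R)<t\le\max(n_B,n_R)$. Thus $|t-n|\le3$, and (S1) and (S2) hold with $e=t-n$.

Since $n_B\ne n_R$, there is $j\in\{i-1,i,i+1\}$ with $\delta(B_j)\ne\delta(R_j)$. Hence some maximal block with free variable $y$ splits level $j$. Finally, for values in $\{-1,0,1\}$, the sum $\delta(B_j)+2\delta(R_j)$ vanishes only if both values are zero. Here they differ, so (S3) holds. ∎

**Lemma 12.** *Suppose that $\psi$ has exactly one free variable $z$ and splits level $i$ of $G_{\mathbf k}$. Then $\psi$ contains an occurrence of a unary atom whose top has free variable $z$ and whose signature descends from $i$ for $\mathbf k$. Here the top and the signature are computed in $\psi$.*

*Proof.* We use induction on $\psi$.

If $\psi$ is an atom, it must be unary and $i=0$. The empty signature descends from $0$.

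If $\psi$ begins with a Boolean connective, then an immediate subformula splits level $i$. Use its occurrence. A connective changes no binders.

Otherwise, by symmetry between the variables, let $z=x$ and $\psi=\exists^{\ge t}y\,\beta$. Suppose first that a maximal block of $\beta$ with free variable $x$ splits level $i$. Take the occurrence given by induction for that block. Its top has free variable $x$, which the root of $\psi$ does not bind. So its top and signature are the same in $\psi$.

In the remaining case, Lemma 11 gives a step $(i,t,j)$ and a maximal block with free variable $y$ that splits level $j$. Take the occurrence given by induction for that block. Its top in the block has free variable $y$, so its binder in $\psi$ is $\psi$ itself. The new top is $\psi$. The new signature is $t$ followed by a sequence that descends from $j$, and so it descends from $i$. ∎

### C.3 A Descent Determines the Graph

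**Lemma 13.** *A sequence $(t_1,\dots,t_d)$ descends from $L$ for at most one $\mathbf k$.*

*Proof.* Suppose that it descends for $\mathbf k$ along levels $(i_h)$ and for $\mathbf k'$ along levels $(i'_h)$. Fix witnesses $(e,\mathbf c)$ and $(e',\mathbf c')$ for each step. We show by induction on $h$ that the two witnesses of step $h$ coincide and that $|i_h-i'_h|\le2$.

Initially $i_0=i_0'=L$. Consider step $h$, and write $i=i_{h-1}$ and $i'=i'_{h-1}$, so that $|i-i'|\le2$. Reducing (S1) modulo $7^5$ gives
$$e+\sum_pc_p7^{1+(p\bmod4)}\equiv e'+\sum_pc'_p7^{1+(p\bmod4)}\pmod{7^5}.$$
By (S2), the supports of $\mathbf c$ and $\mathbf c'$ lie in one interval of four consecutive integers. These integers have distinct residues modulo $4$. Every residue modulo $7^5$ has a unique five-digit expansion in base $7$ with digits in $\{-3,\dots,3\}$. Hence $e=e'$ and $\mathbf c=\mathbf c'$.

If $\mathbf c=0$, neither level changes, by (S3). If $\mathbf c\neq0$, then $i'_h\in\{p-1,p\}$ for some $p$ with $c_p\ne0$. This follows from (S3) when $i'_h\ne i'$, and from (S2) when $i'_h=i'$. Since $p\in\{i,i+1\}$, we get $i'_h\in\{i-1,i,i+1\}$. This set also contains $i_h$, which completes the induction.

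Subtracting the two instances of (S1) now gives, at every step,
$$\sum_pc_p(k_p-k'_p)\equiv0\pmod M.\tag{1}$$

We prove $k_j=k'_j$ by downward induction on $j=L,\dots,1$. The first sequence of levels goes from $L$ to $0$ by moves of length at most one, so some step goes from $j$ to $j-1$. At that step, $c_j\ne0$ and $\mathbf c$ is supported on $\{j,j+1\}$. In (1), the term for $j+1$ is absent or is zero by induction. So $M$ divides $c_j(k_j-k_j')$. This number has absolute value less than $3\cdot M/3=M$, and hence $k_j=k_j'$. ∎

*Proof of Theorem 5.* For each $\mathbf k$ such that the formula splits level $L$ of $G_{\mathbf k}$, Lemma 12 gives an occurrence of a unary atom whose signature descends from $L$ for $\mathbf k$. By Lemma 13, different vectors $\mathbf k$ receive different occurrences. ∎

## D Proof of Theorem 6 and Theorem 7

**Lemma 14.** *Fix an integer $A\ge1$. Let $a_1,\dots,a_w,t$ be integers with $\sum_j|a_j|\le A$, and let $D\ge1$. For $n_1,\dots,n_w\in\{0,\dots,D\}$, the condition $\sum_ja_jn_j\ge t$ is expressed by a Boolean formula of size $O(D)$ over atoms of the form $n_j\ge h$. The implied constant depends only on $A$.*

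*Proof.* Discard zero coefficients, so that $w\le A$. Put $b=2(2A+1)$, and let $d_i(n)$ be the digit of $b^i$ in the base-$b$ expansion of $n$. Define
$$S_i=\sum_ja_j\lfloor n_j/b^i\rfloor,\qquad T_i=\sum_ja_jd_i(n_j).$$
Then $S_i=bS_{i+1}+T_i$ and $|T_i|<Ab$. For every integer $\tau$, with $u_0=\lceil\tau/b\rceil$, we claim that
$$S_i\ge\tau\iff\bigvee_{u=u_0-A}^{u_0+A}\big(S_{i+1}\ge u\ \wedge\ T_i\ge\tau-bu\big).\tag{2}$$
The implication from right to left is immediate. Conversely, $S_i\ge\tau$ implies $S_{i+1}>\tau/b-A$, so $S_{i+1}\ge u_0-A$. If $S_{i+1}\le u_0+A$, take $u=S_{i+1}$. Otherwise take $u=u_0+A$, for which $\tau-bu\le-Ab<T_i$.

Let $\ell$ be least with $b^\ell>D$. For $i<\ell$, the values $n\le D$ with a given digit $d_i(n)$ form at most $2D/b^i$ intervals. A condition on $T_i$ is a disjunction over at most $b^A$ tuples of digits. It therefore has a formula of size $O(D/b^i)$.

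Let $s_i$ be the largest size needed for a condition $S_i\ge\tau$, over all $\tau$. Since $S_\ell=0$, we have $s_\ell=O(1)$. The disjunction in (2) has $b/2$ terms, so $s_i\le(b/2)s_{i+1}+O(D/b^i)$. Using $b^\ell\le bD$, we obtain
$$s_0=O\Big(\sum_{i<\ell}D\,2^{-i}+(b/2)^\ell\Big)=O(D).\qquad∎$$

*Proof of Theorem 6.* Each initial feature is defined by an atom. Suppose that every feature of one layer is defined by a formula of size at most $s$.

A feature of the next layer is $1$ exactly when its integer pre-activation is at least $1$. This is a condition $\sum_ja_jn_j\ge t$ with $\sum_j|a_j|\le A$. Here $n_j$ counts the nodes $y$ satisfying $\rho_j(x,y)\wedge\psi_j(y)$, where $\psi_j$ defines a feature of the previous layer. The guard $\rho_j$ is $x=y$ for the node's own feature, $r(x,y)$ for an aggregation, and $x=x$ for the readout.

Apply Lemma 14 with $D=N$, and replace each atom $n_j\ge h$ by $\exists^{\ge h}y\,(\rho_j(x,y)\wedge\psi_j(y))$. The result has size at most $CNs$, with $C$ depending only on $A$, and the quantifier depth grows by at most one. Induction gives the bound $(CN)^L$. Without readout, all counts on $\mathcal D_\Delta$ are at most $\Delta$, so we can take $D=\Delta$. ∎

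*Proof of Theorem 7.* All constants in this proof may depend on the network. Since $\mathrm{ReLU}(\lambda z)=\lambda\,\mathrm{ReLU}(z)$ for $\lambda>0$, we can rescale the units in order so that all parameters are integers. On $\mathcal G_N$, every value is then an integer of magnitude $N^{O(1)}$. Represent it in two's complement with $w=O(\log N)$ bits.

Suppose that each bit of each feature of one layer is defined by a formula of size at most $s$. Initially $s=O(1)$. The sum of a feature over $\mathcal N_r(x)$, or over $V$, equals $\sum_{p<w}\pm2^pn_p$. Here $n_p\le N$ counts the nodes of that set whose bit $p$ is $1$, and only the top bit has a minus sign. Each binary digit of $n_p$ is a disjunction of at most $N$ conditions $n_p=h$, so it has a formula of size $O(Ns)$.

The next features are computed from these digits and the node's own bits by a constant number of operations. Each operation is a sum of $O(w)$ signed $O(w)$-bit integers, a multiplication by a constant, or a ReLU. All of these have Boolean circuits of fan-in two and depth $O(\log w)$, by carry-save and carry-lookahead addition [20, Chapter 3].

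So each new bit is a Boolean formula of size $w^{O(1)}$ in those digits and bits. It therefore has an $\mathcal{FOC}_2$ definition of size $Nw^{O(1)}s$, whose quantifier depth is larger by at most one. After $L$ layers, the final comparison costs one more factor $w^{O(1)}$. ∎

## E Proof of Theorem 8

For an integer $h$, define
$$\alpha_h(y):=\exists x\Big(\mathit{aux1}(y,x)\wedge\exists^{=3h+1}y\,\big(\mathit{aux1}(y,x)\wedge\exists x\,E(y,x)\big)\Big).$$
This formula has constant size. It holds at an added node $uv$ of $F(G_{\mathbf k})$ exactly when $u$ has out-degree $3h+1$ in $G_{\mathbf k}$. For a formula $\psi$ with one free variable, define
$$\begin{aligned}\mu_h(y,x)&:=(\alpha_h(y)\wedge E(y,x))\vee(\neg\alpha_h(y)\wedge x=y),\\ \Phi_h[\psi](x)&:=\exists^{\ge h+1}y\Big(\mathit{aux1}(y,x)\wedge\exists x\big(\mu_h(y,x)\wedge\exists y\,(\mathit{aux1}(x,y)\wedge\psi(y))\big)\Big).\end{aligned}$$
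Since $\psi$ occurs once, applying $\Phi_h$ adds only a constant to the size. At a primal node $u$, the outer quantifier ranges over the added nodes $uv$. There are two cases.

1. If $u$ has out-degree $3h+1$, then $\mu_h$ leads from $uv$ to $vu$ when $E(u,v)$ holds in $G_{\mathbf k}$, and nowhere otherwise. So $\Phi_h[\psi]$ holds at $u$ exactly when at least $h+1$ successors of $u$ satisfy $\psi$.
2. Otherwise $\mu_h$ stays at $uv$. So $\Phi_h[\psi]$ holds at $u$ exactly when $\psi$ holds at $u$ and $u$ has at least $h+1$ adjacent nodes in $G_{\mathbf k}$.

Let $\psi_0=\mathrm{Blue}(x)$. Obtain $\psi_i$ from $\psi_{i-1}$ by applying $\Phi_h$ once for each $h\in K_i$, in any order. Then $\psi_L$ has size $O(qL)$ and does not depend on $\mathbf k$.

We show by induction that, within level $i$, the formula $\psi_i$ holds exactly on $B_i$. This is clear for $i=0$. For $i\ge1$, every node of level $i-1$ or $i$ has at least $3k_i+1$ adjacent nodes. Also $3k_i>3\cdot7^5q>h$ for all $h\in K_i$. So case 2 preserves truth values on both levels.

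A node of level $i-1$ has out-degree $0$ or $3k_{i-1}+1$, and $k_{i-1}\notin K_i$ because its residue modulo $7^5$ is different. Such a node is therefore always in case 2 and keeps its value under $\psi_{i-1}$.

A node of level $i$ is in case 1 exactly once, when $h=k_i$. It then becomes true exactly if it has at least $k_i+1$ successors in $B_{i-1}$, that is, exactly if it lies in $B_i$. The remaining operators preserve this value. ∎
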